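# Self-Tuning Distributed Optimization for Multiagent Systems With Coupled Constraints Over Unknown Finite-Lag Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies second-order agents that minimize a sum of private payoff functions under a coupled equality constraint, when every link of a connected undirected network is an unknown dynamical system. The links are required to have finite lag: the transmission error is bounded by the past variation of the transmitted signal, weighted by an unknown integrable memory function. This admits bounded time-varying delays, multipath whose weights sum to one but have any size and sign, and stable filters with unit dc gain. We develop a single self-tuning protocol that uses no bound on the channels or the payoff functions. It drives all agents to a common minimizer whenever the payoff functions are convex and continuously differentiable and a minimizer exists. If the memory decays exponentially, the gradients are locally Lipschitz, and the global payoff grows quadratically on the feasible set, then the gains stay bounded and convergence is exponential, at a rate depending on the solution. Extensions treat linear channels with unknown nonzero dc gain, strongly connected digraphs with preassigned routes, and higher order linear agents without velocity measurements. Finally, we prove that an arbitrarily weak echo can destabilize an existing scattering protocol, and that no finite-dimensional linear time-invariant protocol is both exact and stable over all finite-lag channels.**

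***Index Terms*—Adaptive gains, channel uncertainty, communication delays, constrained optimization, multiagent systems.**

## I. INTRODUCTION

Many estimation and coordination tasks ask a group of agents to minimize a sum of functions, each of which is known to one agent [1]. Distributed protocols solve such problems by exchanging signals between neighbors, so their convergence depends on what the links do to those signals.

Delay is the most studied imperfection. A projected subgradient method under bounded delays was analyzed in [2]. Coupled constraints under delays of bounded range and rate were treated through matrix inequalities in [3]. Linear convergence over digraphs was obtained in [4], with a step size depending on the delay bound, and random packet losses were handled in [5]. The step sizes in [6] are independent of the delays, which may be unbounded, but the limit is in general only an approximate minimizer. Another line of work uses the scattering transformation of teleoperation [7]. It gives exact convergence under arbitrary constant delays without tuning [8], also for general convex functions [9]. Zou *et al.* [10] extended this approach to second-order agents with a coupled equality constraint. Their main theorem gives asymptotic convergence for strongly convex payoff functions and constant heterogeneous delays.

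In all these works, a received signal is an earlier value of the transmitted one. An analog link may also filter the signal and add echoes, thereby amplifying some frequencies. The energy balance behind scattering then fails. Channels with memory were recently considered in [11] and [12], where exponentially convergent algorithms are synthesized from a model of the network dynamics. Separation of timescales is another remedy [13], but the separation has to be tuned to the dynamics. For the regulation of one unknown stable linear plant, such tuning can be done adaptively [14]. In a network, the difficulty is that the agents must coordinate their gains through the very channels that they do not know.

This article improves [10, Th. 1] by replacing constant delays with a class of unknown, possibly time-varying and nonlinear channels. To our knowledge, exact and exponential convergence of a single protocol over such a class has not been established before. The contributions are as follows.

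1) In contrast to [2]–[10], the links may distort and amplify signals. In contrast to [11] and [12], no model of them is used. Over a connected undirected graph with finite-lag channels, one protocol solves every solvable problem with continuously differentiable convex payoff functions (Theorem 1). Relative to [10], it also dispenses with strong convexity, evaluates gradients only at the agents' positions, and sends $d+l+1$ rather than $2(d+l)$ scalars per link, for $d$ variables and $l$ constraints.
2) The same protocol converges exponentially, with bounded gains, under exponentially decaying channel memory, locally Lipschitz gradients, and quadratic growth (Theorem 2). It does not need to know whether these conditions hold.
3) The result is out of reach of fixed linear designs. The protocol of [10] can diverge under an arbitrarily weak echo (Proposition 1). Every exact finite-dimensional linear time-invariant protocol is destabilized, on some quadratic problem, by a channel with three paths (Proposition 2).

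Several ingredients are borrowed. The fixed-point map in Section III is that of the relaxed alternating direction method and the primal–dual method of multipliers [5], [15]. Filtering of scattering waves comes from teleoperation [7]. We use the summable-error argument of [16] for a flow of the type studied in [17], and the idea of exponentially weighted adaptation from [18]. The storage function of an agent combines the composite variable of [10] with a payoff term, as in inertial primal–dual dynamics [19]. The new parts are the distributed gain law and its analysis over unknown channels.

Section II collects preliminaries, and Section III formulates the problem. Section IV presents the protocol and the two main theorems. Section V gives the extensions, Section VI proves the negative results, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathrm{col}$ stacks vectors, and $\mathbb R^+=[0,\infty)$. We write $(f*h)(t)=\int_0^tf(t-\tau)h(\tau)d\tau$, $\|f\|_1=\int_0^\infty|f|$, and $\mathrm{sat}(a)=\min\{1,\max\{0,a\}\}$. The letter $C$ denotes a finite constant that may change between occurrences. It may depend on the problem, the channels, and the solution, but not on time. Differential relations hold almost everywhere.

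## II. PRELIMINARIES

A map $G$ is monotone if $(G(y)-G(y'))^{\rm T}(y-y')\ge0$ for all $y,y'$. A map is nonexpansive if it is $1$-Lipschitz. We use two standard facts [20]. If $G$ is continuous and monotone on a Euclidean space and $a>0$, then $G+a\,\mathrm{Id}$ is a bijection with a $(1/a)$-Lipschitz inverse. The fixed points of a nonexpansive map on such a space form a closed convex set.

A *memory function* is a nonincreasing integrable function $\kappa:\mathbb R^+\to\mathbb R^+$. It is *exponential* if $\kappa(t)\le Ke^{-\gamma t}$ for some $K,\gamma>0$. For two memory functions, splitting the integral at $t/2$ gives

$$(\kappa_1*\kappa_2)(t)\le\|\kappa_1\|_1\kappa_2(t/2)+\|\kappa_2\|_1\kappa_1(t/2).\tag{1}$$

The network is a graph $\mathcal G$ on $\{1,\dots,n\}$, $n\ge2$. Agent $i$ has neighbor set $\mathcal N_i$, of size $n_i$. Sums and maxima over $j$ range over $\mathcal N_i$ unless stated otherwise.

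## III. PROBLEM DESCRIPTION

### A. Constrained Optimization

The agents obey

$$\dot x_i=v_i,\qquad\dot v_i=u_i\tag{2}$$

with $x_i,v_i,u_i\in\mathbb R^d$. Agent $i$ owns $g_i:\mathbb R^d\to\mathbb R$, $A_i\in\mathbb R^{l\times d}$, and $b_i\in\mathbb R^l$. Put $g=\sum_ig_i$, $A=\sum_iA_i$, and $b=\sum_ib_i$. The problem is to minimize $g$ on $\chi=\{z:Az=b\}$. Its set of minimizers is $\mathcal Z$, and its optimal value is $g^*$.

*Definition 1:* The constrained optimization objective is achieved if there is $z^*\in\mathcal Z$ such that $x_i(t)\to z^*$ and $v_i(t)\to0$ for all $i$.

*Assumption 1:* Each $g_i$ is convex and continuously differentiable, and $\mathcal Z\ne\emptyset$.

*Assumption 2:* The graph $\mathcal G$ is undirected and connected.

### B. Channel Model

A channel is a causal map from locally absolutely continuous signals $\xi$ to measurable signals $\hat\xi$ of the same dimension.

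*Definition 2:* A channel has *finite lag* if there is a memory function $\kappa$ such that, for every input and every $t\ge0$,

$$\|\hat\xi(t)-\xi(t)\|\le\kappa(t)(1+\|\xi(0)\|)+(\kappa*\|\dot\xi\|)(t).\tag{3}$$

No smallness is required of $\kappa$. The following channels have finite lag.

1) *Time-varying multipath.* Let $\hat\xi(t)=\sum_{h=1}^N\alpha_h(t)\xi(t-T_h(t))$, with a bounded measurable history before time zero. The weights are measurable, bounded, and sum to one. The delays are measurable with values in $[0,T]$. Writing $\xi(t-T_h)-\xi(t)$ as an integral of $\dot\xi$ gives (3), with $\kappa$ a multiple of the indicator of $[0,T]$. This includes the delays of [10], as well as sampling and packet loss with bounded holding times.
2) *Linear filters.* Let $\hat\xi(t)=\int_{[0,t]}\xi(t-\tau)\,h(d\tau)$, where $h$ is a finite signed measure with $\int\tau\,|h|(d\tau)<\infty$. Put $h_0=h(\mathbb R^+)$ and $\kappa_h(t)=|h|([t,\infty))$. Fubini's theorem gives
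$$\|\hat\xi(t)-h_0\xi(t)\|\le\kappa_h(t)\|\xi(0)\|+(\kappa_h*\|\dot\xi\|)(t).\tag{4}$$
Thus (3) holds if $h_0=1$. This includes every proper stable rational filter with unit dc gain, followed by any constant delay.
3) *Nonlinear lags.* Let $\dot{\hat\xi}=\psi(\xi-\hat\xi)$, with $\psi$ locally Lipschitz and $e^{\rm T}\psi(e)\ge\gamma\|e\|^2$, $\gamma>0$. Then $e=\xi-\hat\xi$ satisfies $\frac d{dt}\|e\|\le-\gamma\|e\|+\|\dot\xi\|$, so (3) holds with an exponential $\kappa$.

An additive disturbance bounded by a memory function preserves (3).

In our protocol, agent $j$ sends a wave $m_{ji}\in\mathbb R^{d+l}$ and a scalar gain $\theta_j$ to each neighbor $i$. Agent $i$ receives them as $r_{ij}$ and $\vartheta_{ij}$.

*Assumption 3:* Each of the channels $m_{ji}\mapsto r_{ij}$ and $\theta_j\mapsto\vartheta_{ij}$ has finite lag.

The channels may all differ. By adding their memory functions, we obtain a common $\kappa$, which no agent knows.

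*Remark 1:* Assumptions 1–3 follow from the hypotheses of [10, Th. 1]. They do not cover unbounded delays or persistent noise.

### C. Equivalent Problem

For $y=\mathrm{col}(z,\lambda)\in\mathbb R^{d+l}$, define the continuous monotone map

$$G_i(y)=\mathrm{col}\big(\nabla g_i(z)+A_i^{\rm T}\lambda,\ b_i-A_iz\big).$$

Let $m$ stack all the waves. By Section II, the equation

$$G_i(\bar y_i)=\sum_j(m_{ji}-\bar y_i)\tag{5}$$

has a unique solution $\bar y_i(m)=\mathrm{col}(\bar z_i(m),\bar\lambda_i(m))$, which is globally Lipschitz in $m$. Define

$$\Phi_{ij}(m)=2\bar y_i(m)-m_{ji}-m_{ij},\qquad\mathcal M=\{m:\Phi(m)=0\}.$$

These objects are used only in the analysis. The next lemma turns the optimization problem into that of finding a point of $\mathcal M$.

*Lemma 1:* Under Assumptions 1 and 2, the following statements hold.

1) The set $\mathcal M$ is closed and convex. For all $m$ and all $m^*\in\mathcal M$,
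$$\|\Phi(m)\|\le2\|m-m^*\|,\qquad2(m-m^*)^{\rm T}\Phi(m)\le-\|\Phi(m)\|^2.\tag{6}$$
2) We have $m\in\mathcal M$ if and only if $m_{ji}=y+f_{ij}$ for some $y=\mathrm{col}(z,\lambda)$ and vectors $f_{ij}$ satisfying
$$f_{ij}+f_{ji}=0,\qquad\sum_jf_{ij}=G_i(y)\quad\text{for all }i\text{ and }j\in\mathcal N_i.\tag{7}$$
In that case, $\bar y_i(m)=y$ for every $i$.
3) System (7) is solvable in $(\lambda,f)$ if and only if $z\in\mathcal Z$. In particular, $\mathcal M\ne\emptyset$.

*Proof:* Let $\Delta$ denote the difference between the values at two points $m,m'$. By (5) and monotonicity,

$$\sum_j\|2\Delta\bar y_i-\Delta m_{ji}\|^2=\sum_j\|\Delta m_{ji}\|^2-4\Delta\bar y_i^{\rm T}\Delta G_i\le\sum_j\|\Delta m_{ji}\|^2.$$

Summing over $i$ shows that $\mathrm{Id}+\Phi$ is nonexpansive. In particular, $\|m-m^*+\Phi(m)\|\le\|m-m^*\|$, and 1) follows.

For any $m$, put $f_{ij}=m_{ji}-\bar y_i(m)$. Then

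$$\Phi_{ij}-\Phi_{ji}=2(\bar y_i-\bar y_j),\qquad\Phi_{ij}+\Phi_{ji}=-2(f_{ij}+f_{ji}).\tag{8}$$

If $\Phi(m)=0$, connectivity and (5) give (7). Conversely, if (7) holds, then $y$ solves (5), and (8) gives $\Phi(m)=0$. This proves 2).

On a connected graph, (7) is solvable in $f$ exactly when $\sum_iG_i(y)=0$. Necessity follows by summation. For sufficiency, take $f_{ij}=\pi_i-\pi_j$ and solve the resulting Laplacian system. Finally, $\sum_iG_i(y)=0$ reads $\nabla g(z)+A^{\rm T}\lambda=0$ and $Az=b$. These are the necessary and sufficient optimality conditions. □

The next assumption is needed only for exponential convergence. Its second part holds if $g$ is strongly convex on $\chi$.

*Assumption 4:* Each $\nabla g_i$ is locally Lipschitz. For every bounded $\mathcal B\subset\chi$, there is $\omega>0$ such that $g(z)-g^*\ge\omega\,\mathrm{dist}(z,\mathcal Z)^2$ on $\mathcal B$.

*Lemma 2:* Under Assumptions 1, 2, and 4, every bounded set of waves admits $L>0$ such that $\mathrm{dist}(m,\mathcal M)\le L\|\Phi(m)\|$ on that set.

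*Proof:* Put $\epsilon=\|\Phi(m)\|$, $\bar y_1(m)=\mathrm{col}(z,\lambda)$, and $f_{ij}=m_{ji}-\bar y_i(m)$. All these quantities are bounded on the given set, and the estimates below are uniform on it.

By (8) and connectivity, $\bar y_i-\bar y_1=O(\epsilon)$ and $f_{ij}+f_{ji}=O(\epsilon)$. By (5) and local Lipschitz continuity, $(z,\lambda,f)$ satisfies (7) up to $O(\epsilon)$. Summation gives $\nabla g(z)+A^{\rm T}\lambda=O(\epsilon)$ and $Az-b=O(\epsilon)$.

The projection $z'$ of $z$ onto $\chi$ therefore satisfies $z'-z=O(\epsilon)$. Let $z^*$ be the projection of $z'$ onto $\mathcal Z$. Since $A(z'-z^*)=0$,

$$\omega\|z'-z^*\|^2\le g(z')-g^*\le(\nabla g(z')+A^{\rm T}\lambda)^{\rm T}(z'-z^*)=O(\epsilon)\|z'-z^*\|.$$

Hence $z-z^*=O(\epsilon)$.

With $z^*$ in place of $z$, (7) is a consistent linear system in $(\lambda,f)$ whose coefficient matrix does not depend on $z^*$. Our pair solves it up to $O(\epsilon)$. Applying the pseudoinverse gives an exact solution within $O(\epsilon)$ of that pair. By Lemma 1, this solution defines a point of $\mathcal M$ within $O(\epsilon)$ of $m$. □

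## IV. MAIN RESULTS

### A. Self-Tuning Protocol Development

Fix $k>1$. Write $s_i=x_i+v_i$, $y_i=\mathrm{col}(s_i,\lambda_i)$, and $r_{ij}=\mathrm{col}(r_{ij}^s,r_{ij}^\lambda)$. Define

$$F_{ij}=2y_i-r_{ij}-m_{ij}.$$

Let $F_i$ stack the $F_{ij}$ of agent $i$, and let $F$ stack all the $F_i$. The protocol is

$$u_i=-kv_i-\nabla g_i(x_i)-A_i^{\rm T}\lambda_i+\sum_j(r_{ij}^s-s_i)\tag{9a}$$

$$\dot\lambda_i=A_is_i-b_i+\sum_j(r_{ij}^\lambda-\lambda_i)\tag{9b}$$

$$\dot m_{ij}=F_{ij}/\theta_i\tag{9c}$$

$$\dot\theta_i=\mathrm{sat}\Big(\max\Big\{q_i,\ \max_j\vartheta_{ij}-\sqrt{\theta_i}\Big\}-\theta_i\Big)\tag{9d}$$

$$\dot q_i=\|F_i\|/\varphi_i,\qquad\dot\varphi_i=-\varphi_i/\theta_i^2.\tag{9e}$$

The initial values are arbitrary, subject to $\theta_i(0)\ge1$, $q_i(0)\ge1$, and $0<\varphi_i(0)\le1$.

Equation (9c) passes the outgoing wave $2y_i-r_{ij}$ through a filter with time constant $\theta_i$. The variable $q_i$ accumulates the local residual, measured against the decaying reference $\varphi_i$. By (9d), the gain $\theta_i$ follows $q_i$ and the neighbors' gains. The dead zone $\sqrt{\theta_i}$ prevents channel overshoot from raising the gains indefinitely, yet keeps their relative differences small when they are large.

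Solutions are locally absolutely continuous and need not be unique. Definition 2 imposes no continuity on a channel, so our statements concern every solution that exists. For the three examples in Section III-B, the closed loop is a retarded equation of Carathéodory type, and local solutions exist [21]. Lemma 3 below then allows their continuation to $\mathbb R^+$.

### B. Convergence Analysis

Put $\nu=\|\dot m\|$, $\Theta=\min_i\theta_i$, and $\bar\Theta=\max_i\theta_i$. Then $\Theta\ge1$ is nondecreasing and $\nu\le\|F\|/\Theta$. We first show that each agent follows $\bar y_i(m)$ with finite lag. No Lipschitz bound on the gradients is needed.

*Lemma 3:* Under Assumptions 1–3, there is $C_0$ such that, with

$$\bar\kappa(t)=C_0\big(\kappa(t/2)+e^{-t/(4k)}\big),\qquad W=\bar\kappa+\bar\kappa*\nu,$$

we have, throughout the interval of existence,

$$\|F-\Phi(m)\|+\sum_i\big(\|x_i-\bar z_i(m)\|+\|v_i\|+\|\lambda_i-\bar\lambda_i(m)\|\big)\le W.\tag{10}$$

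Moreover, $\nu$, the states, and $1/\varphi_i$ are bounded on bounded time intervals.

*Proof:* Fix $i$ and $t$, and freeze $\bar y=\mathrm{col}(\bar z,\bar\lambda)=\bar y_i(m(t))$. For $\tau\in[0,t]$, set $\tilde x=x_i-\bar z$, $\tilde y=y_i-\bar y$, and

$$B=g_i(x_i)-g_i(\bar z)-\nabla g_i(\bar z)^{\rm T}\tilde x,\qquad S=\tfrac12\|\tilde y\|^2+\tfrac{k-1}2\|\tilde x\|^2+B.$$

Convexity gives $0\le B\le\tilde x^{\rm T}(\nabla g_i(x_i)-\nabla g_i(\bar z))$.

Let $D(\tau)=\sum_j(r_{ij}(\tau)-m_{ji}(t))$. Differentiate $S$ with respect to $\tau$, using (2), (5), (9a), and (9b). The terms containing $A_i$ cancel. So do the terms $(k-1)\tilde x^{\rm T}v_i$ and $v_i^{\rm T}(\nabla g_i(x_i)-\nabla g_i(\bar z))$. What remains is

$$\dot S=-(k-1)\|v_i\|^2-\tilde x^{\rm T}(\nabla g_i(x_i)-\nabla g_i(\bar z))-n_i\|\tilde y\|^2+\tilde y^{\rm T}D.$$

Since $\|\tilde x\|^2\le2\|\tilde y\|^2+2\|v_i\|^2$, we have $S\le k\big((k-1)\|v_i\|^2+B+\|\tilde y\|^2\big)$. Hence $\dot S\le-S/k+\sqrt{2S}\,\|D\|$. With $\varepsilon(\tau)=e^{-\tau/(2k)}$, this gives

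$$\sqrt{S(t)}\le\varepsilon(t)\sqrt{S(0)}+(\varepsilon*\|D\|)(t).\tag{11}$$

The Lipschitz continuity of $\bar y_i$ and (5) bound both $\|\bar y\|$ and $\|\nabla g_i(\bar z)\|$ by $C(1+\|m(t)\|)$. The upper bound on $B$ then yields

$$\sqrt{S(0)}\le C\Big(1+\int_0^t\nu\Big).$$

Assumption 3 gives

$$\|D(\tau)\|\le C\Big(\kappa(\tau)+(\kappa*\nu)(\tau)+\int_\tau^t\nu\Big).$$

Also, $\varepsilon(t)\int_0^t\nu\le(\varepsilon*\nu)(t)$, and Fubini's theorem gives

$$\int_0^t\varepsilon(t-\tau)\Big(\int_\tau^t\nu\Big)d\tau\le2k(\varepsilon*\nu)(t).$$

Substituting these bounds in (11), we obtain

$$\sqrt{S(t)}\le C\big[\varepsilon+\varepsilon*\kappa+(\varepsilon+\varepsilon*\kappa)*\nu\big](t),$$

with $C$ independent of $t$. Because $k>1$, a multiple of $\sqrt S$ bounds $\|\tilde x\|+\|v_i\|+\|\tilde y\|$. Furthermore,

$$F_{ij}-\Phi_{ij}(m)=2(y_i-\bar y_i(m))-(r_{ij}-m_{ji}).$$

Thus (1) and (3) give (10) for sufficiently large $C_0$.

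For $m^*\in\mathcal M$, (6) and (10) imply

$$\|F\|\le2\|m-m^*\|+W.\tag{12}$$

Consequently, $\nu(t)\le C+C\int_0^t\nu$. Gronwall's inequality bounds $\nu$ on bounded intervals, and hence also $m$, $W$, and $F$. The remaining bounds follow from (10), $\dot\theta_i\le1$, and $\varphi_i(t)\ge\varphi_i(0)e^{-t}$. □

For every positive nonincreasing function $\rho$, Fubini's theorem gives

$$\int_0^t\rho W\le\|\bar\kappa\|_1\Big(\rho(0)+\int_0^t\rho\nu\Big).\tag{13}$$

The next lemma shows that the gains stay coordinated although they are exchanged through the unknown channels.

*Lemma 4:* Under Assumptions 2 and 3, every solution on $\mathbb R^+$ satisfies

$$\bar\Theta\le\Theta+C\sqrt\Theta,\qquad\bar\Theta\le C+\sum_iq_i.\tag{14}$$

Moreover, either all $\theta_i$ and $q_i$ are bounded, or $\Theta\to\infty$.

*Proof:* Since $0\le\dot\theta_j\le1$, (3) gives

$$|\vartheta_{ij}-\theta_j|\le E:=\kappa(0)(1+\bar\Theta(0))+\|\kappa\|_1.$$

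For neighbors $i,j$, consider $\theta_j-\theta_i-\sqrt{\theta_i}$. Whenever it is at least $E+1$, (9d) gives $\dot\theta_i=1$, so its derivative is nonpositive. It is therefore bounded above, and $\theta_j\le\theta_i+C\sqrt{\theta_i}$. Iterating along a path of at most $n-1$ edges from an agent with the smallest gain proves the first bound.

Fix $t$ and put $R=\max\{\bar\Theta(0),E^2,\max_iq_i(t)\}$. Suppose that $\theta_i=\bar\Theta>R$ at some time in $[0,t]$. At that time, $q_i\le\theta_i$ and $\vartheta_{ij}\le\theta_i+E\le\theta_i+\sqrt{\theta_i}$, so $\dot\theta_i=0$. Thus $\bar\Theta$ has zero derivative almost everywhere on the part of $[0,t]$ where it exceeds $R$. Hence $\bar\Theta(t)\le R$, which proves the second bound.

Finally, if $\Theta$ is bounded, so is every $\theta_i$. An unbounded $q_i$ would then force $\dot\theta_i=1$ for all large times, which is impossible. □

*Theorem 1:* Consider (2) under Assumptions 1–3, with protocol (9) and any $k>1$. No solution escapes in finite time. Every solution on $\mathbb R^+$ achieves the objective of Definition 1, and its waves $m_{ij}$ and multipliers $\lambda_i$ converge.

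*Proof:* Lemma 3 excludes finite escape. By (10) and Lemma 1, it suffices to show that $m$ converges to a point of $\mathcal M$ and that $W\to0$. We treat the two alternatives of Lemma 4.

*Case 1: All $\theta_i$ and $q_i$ are bounded.* Since $\varphi_i\le1$, we have $\nu\le\|F\|\le\sum_i\dot q_i$. Thus $\nu$ and $\|F\|$ are integrable, and $m$ has a limit $m^\infty$. As $\bar\kappa$ is bounded and tends to zero, dominated convergence gives $W\to0$. Hence $F\to\Phi(m^\infty)$. Integrability of $\|F\|$ forces $\Phi(m^\infty)=0$.

*Case 2: $\Theta\to\infty$.* By (14), $|\theta_i^{-1}-\Theta^{-1}|\le C\Theta^{-3/2}$. Therefore (9c) and (10) give

$$\dot m=\frac{\Phi(m)}\Theta+\eta,\qquad\|\eta\|\le\frac W\Theta+C\frac{\|F\|}{\Theta^{3/2}}.\tag{15}$$

For any $m^*\in\mathcal M$, (6) yields

$$\frac d{dt}\|m-m^*\|^2\le-\frac{\|\Phi(m)\|^2}\Theta+2\|m-m^*\|\,\|\eta\|.\tag{16}$$

In particular, for $t\ge\tau$,

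$$\|m(t)-m^*\|\le\|m(\tau)-m^*\|+\int_\tau^t\|\eta\|.\tag{17}$$

Fix $m^*$ and define $J(t)=\int_0^t\|F\|\Theta^{-3/2}$. Apply (13) with $\rho=1/\Theta$, and use $\nu\le\|F\|/\Theta$. Together with (15) and (17), this gives

$$\int_0^t\|\eta\|\le C(1+J(t)),\qquad\|m(t)-m^*\|\le C(1+J(t)).\tag{18}$$

We next prove that $J$ is bounded. Consider agent $i$. At times when $q_i\le\theta_i+1$, we have $q_i\le C\Theta$ by (14). Hence

$$\|F_i\|\Theta^{-3/2}\le C\dot q_iq_i^{-3/2}.$$

At all other times $\dot\theta_i=1$, so (12) and (14) give

$$\|F_i\|\Theta^{-3/2}\le C\dot\theta_i\theta_i^{-3/2}\|m-m^*\|+W\Theta^{-3/2}.$$

The nonnegative function $\alpha=\sum_i(\dot q_iq_i^{-3/2}+\dot\theta_i\theta_i^{-3/2})$ has integral at most $4n$. Summing the two estimates over the agents and using (18), we get

$$\dot J\le C\alpha(1+J)+nW\Theta^{-3/2}.$$

Integrate, and apply (13) with $\rho=\Theta^{-3/2}$:

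$$J(t)\le C+C\int_0^t\alpha J+C\int_0^t\frac{\dot J}\Theta.$$

Since $\Theta\to\infty$, the last term is at most a constant plus $J(t)/2$. Absorbing it and applying Gronwall's inequality shows that $J$ is bounded.

By (18), $\eta$ is integrable and $m$ is bounded. Hence (16) gives $\int_0^\infty\|\Phi(m)\|^2/\Theta<\infty$. On the other hand, $\Theta(t)\le\Theta(0)+t$, so $\int_0^\infty1/\Theta=\infty$. It follows that $\liminf_{t\to\infty}\|\Phi(m(t))\|=0$, and $m$ has a cluster point $m^\infty\in\mathcal M$. Applying (17) with $m^*=m^\infty$, and with $\tau$ running through times at which $m$ approaches $m^\infty$, proves that $m\to m^\infty$.

It remains to consider $W$. By (12),

$$\nu\le(C+\bar\kappa*\nu)/\Theta.\tag{19}$$

Choose $t_1$ with $\Theta(t_1)\ge2\|\bar\kappa\|_1$. The finite quantity $N(t)=\sup_{[0,t]}\nu$ then satisfies $N(t)\le\max\{N(t_1),C+N(t)/2\}$. Thus $\nu$ is bounded, and (19) gives $\nu\to0$. Since $\bar\kappa$ is integrable, dominated convergence gives $W\to0$. □

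*Remark 2:* Theorem 1 allows $\theta_i$ to grow, at most linearly, which would slow the wave dynamics indefinitely. The next theorem shows that on regular problems the adaptation stops at a finite gain, however much the channels amplify.

### C. Exponential Convergence

*Theorem 2:* Let Assumptions 1–4 hold with an exponential memory function $\kappa$. Along every solution of (2) and (9) on $\mathbb R^+$, all states are bounded and each $\theta_i$ has a finite limit. Moreover, there are $z^*\in\mathcal Z$ and $C,\beta>0$, depending on the solution, such that

$$\sum_i\big(\|x_i(t)-z^*\|+\|v_i(t)\|\big)\le Ce^{-\beta t}\qquad\text{for all }t\ge0.$$

*Proof:* There is $\gamma>0$ with $\bar\kappa(t)\le Ce^{-\gamma t}$. By Theorem 1, $m$ is bounded. Lemma 2 therefore gives

$$\delta:=\mathrm{dist}(m,\mathcal M)\le L\|\Phi(m)\|$$

along the solution. We first exclude the alternative $\Theta\to\infty$.

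Suppose that it occurs. The gradient of the squared distance to $\mathcal M$ is $2(m-m^*)$, where $m^*$ is the projection of $m$ onto $\mathcal M$. Thus (6) and (15) imply

$$\frac d{dt}\delta^2\le-\frac{\delta^2}{L^2\Theta}+2\delta\|\eta\|.$$

With $c=\min\{1/(4L^2),\gamma/2\}$, it follows that $\dot\delta\le-2c\delta/\Theta+\|\eta\|$. Define

$$w(t)=\exp\Big(c\int_0^t\frac1\Theta\Big),\qquad J_1(t)=\int_0^t\frac{w\|F\|}\Theta.$$

Integrating the derivative of $w\delta$ gives

$$c\int_0^t\frac{w\delta}\Theta\le\delta(0)+\int_0^tw\|\eta\|.$$

By (12), $\|F\|\le2\delta+W$. Using also (15), we obtain

$$J_1(t)\le C+C\int_0^t\frac{wW}\Theta+C\int_0^t\frac{w\|F\|}{\Theta^{3/2}}.\tag{20}$$

For $t\ge\tau$, we have $w(t)/\Theta(t)\le e^{\gamma(t-\tau)/2}w(\tau)/\Theta(\tau)$. The exponential bound on $\bar\kappa$ and Fubini's theorem then give

$$\int_0^t\frac{wW}\Theta\le C+C\int_0^t\frac{w\nu}\Theta\le C+C\int_0^t\frac{w\|F\|}{\Theta^2}.$$

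Hence (20) becomes $J_1(t)\le C+C\int_0^t\dot J_1\Theta^{-1/2}$. As $\Theta\to\infty$, the last term is at most a constant plus $J_1(t)/2$. So $J_1$ is bounded.

For all large times, $\theta_i^{-2}\le c/\Theta$. Thus (9e) gives $1/\varphi_i\le Cw$. Let $Q=\sum_iq_i\ge1$. By (14), $\Theta\le CQ$, and therefore

$$\dot Q\le Cw\|F\|=C\Theta\dot J_1\le CQ\dot J_1.$$

It follows that $Q$ is bounded. By (14), so is $\Theta$, a contradiction.

By Lemma 4, all $\theta_i$ and $q_i$ are bounded. Let $\theta_\infty=\sup_t\bar\Theta(t)$ and $\beta=\min\{\theta_\infty^{-2},\gamma\}$. Then $1/\varphi_i(t)\ge e^{\beta t}$, so

$$\int_0^\infty e^{\beta t}\nu(t)\,dt\le\sum_i\int_0^\infty\dot q_i<\infty.$$

Consequently, $\|m(t)-m^\infty\|\le Ce^{-\beta t}$ and $W(t)\le Ce^{-\beta t}$. The conclusion follows from (10) and the Lipschitz continuity of $\bar y_i$. □

*Remark 3:* The rate $\beta$ depends on the final gains, and hence on the initial state. No uniform or optimal rate is claimed.

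## V. EXTENSIONS

In this section, Assumption 1 remains in force. Exponential convergence additionally requires Assumption 4 and exponential memory functions.

### A. Unknown Attenuation

Consider the linear filters in (4), started from rest, with unknown dc gains $h_0\ne0$ of either sign. Each link also carries the constant pilot signal $1$ through the same filter. It is received as $\pi(t)=h([0,t])$. The receiver replaces $\hat\xi$ by

$$\check\xi=\frac{\pi\hat\xi}{\pi^2+e^{-t}}.$$

*Corollary 1:* With this normalization and Assumption 2, Theorem 1 holds for all such links. Theorem 2 holds if every $\kappa_h$ is exponential and Assumption 4 holds.

*Proof:* The pilot $\pi$ is bounded, and $|\pi(t)-h_0|\le\kappa_h(t)$. The denominator is at least $e^{-t}$ and tends to $h_0^2>0$, so it has a positive lower bound. We have

$$\check\xi-\xi=\frac{\pi(\hat\xi-h_0\xi)+\big(\pi(h_0-\pi)-e^{-t}\big)\xi}{\pi^2+e^{-t}}.$$

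Use (4), the bound $\|\xi(t)\|\le\|\xi(0)\|+\int_0^t\|\dot\xi\|$, and the monotonicity of $\kappa_h(t)+e^{-t}$. This gives (3) for $\check\xi$, with memory function $C(\kappa_h(t)+e^{-t})$. □

### B. Directed Topologies

Suppose that the physical network is a strongly connected digraph. Choose any connected undirected graph $\mathcal G$ on the agents. For each ordered pair of neighbors in $\mathcal G$, assign a directed physical route in advance. An intermediate agent that receives $\hat\xi$ forwards the state of $\dot\zeta=\hat\xi-\zeta$.

*Corollary 2:* If each forwarded signal crosses each physical link through a finite-lag channel, then Theorem 1 holds for protocol (9) on $\mathcal G$. Theorem 2 holds if these channels have exponential memory and Assumption 4 holds.

*Proof:* We have

$$\frac d{dt}(\zeta-\xi)=-(\zeta-\xi)+(\hat\xi-\xi)-\dot\xi.$$

Variation of constants and (1) bound $\|\zeta-\xi\|$ by an expression of the form on the right of (3). The same is then true of $\|\dot\zeta\|\le\|\hat\xi-\xi\|+\|\zeta-\xi\|$. Apply (3) to the next link and use (1) again. By induction, each route has finite lag. Each step preserves exponential memory. □

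### C. Velocity Absence and Higher Order Agents

Let agent $i$ be a known stabilizable and detectable system

$$\dot\zeta_i=\mathcal A_i\zeta_i+\mathcal B_iu_i,\qquad x_i=\mathcal C_i\zeta_i,$$

of which only $x_i$ is measured. Assume that there are matrices $\Pi_i,\Gamma_i$ with $\mathcal A_i\Pi_i+\mathcal B_i\Gamma_i=0$ and $\mathcal C_i\Pi_i=I_d$. This includes double integrators without velocity measurements and integrator chains of any order.

Following the embedded design of [22], the agent simulates (2) and (9), obtaining a virtual position $x_i^o$ and velocity $v_i^o$. The gradient is now evaluated at $x_i^o$. The applied input is

$$u_i=\Gamma_ix_i^o+K_i(\hat\zeta_i-\Pi_ix_i^o),$$

where $\mathcal A_i+\mathcal B_iK_i$ is Hurwitz and $\hat\zeta_i$ comes from an exponentially convergent Luenberger observer.

*Corollary 3:* Under Assumptions 1–3, there is $z^*\in\mathcal Z$ such that $\zeta_i\to\Pi_iz^*$ and $x_i\to z^*$ for all $i$. Convergence is exponential under the hypotheses of Theorem 2.

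*Proof:* The error $e_i=\zeta_i-\Pi_ix_i^o$ satisfies

$$\dot e_i=(\mathcal A_i+\mathcal B_iK_i)e_i+\mathcal B_iK_i(\hat\zeta_i-\zeta_i)-\Pi_iv_i^o.$$

This is a stable linear system. Its input tends to zero by Theorem 1, and does so exponentially under Theorem 2. □

## VI. ANALYTICAL VERIFICATION

We compare protocol (9) with fixed linear designs through two exact examples. Both have two agents, $d=l=1$, and $A_i=b_i=0$. The payoff functions are strongly convex quadratics, and the channels have finitely many paths. Theorem 2 therefore applies to protocol (9) in both examples.

### A. Example 1: A Weak Echo

Take $g_i(z)=z^2/2$ and a unit edge weight. With its constraint variables at zero, the protocol of [10] reduces to

$$\dot v_i=-kv_i-s_i+f_{i1},\qquad\dot\beta_i=f_{i2},$$

$$f_{i2}=s_i-\varrho_{i1},\qquad f_{i1}=-f_{i2}-(\beta_i-\varrho_{i2}).$$

Agent $i$ sends the wave $(\varrho_i-f_i)/\sqrt2$, and its received wave equals $(\varrho_i+f_i)/\sqrt2$. Let both links be

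$$\hat\xi(t)=(1+\epsilon)\xi(t-T_0)-\epsilon\,\xi(t-T_0-T).$$

For $\epsilon=0$, this is the constant delay covered by [10].

*Proposition 1:* For all $k>1$, $T_0\ge0$, and $\epsilon>0$, there are $T,p>0$ and an initial history for which this closed loop has the solution $x_1(t)=x_2(t)=e^{pt}$.

*Proof:* Seek a solution in which both agents have the same signals, all proportional to $e^{pt}$. Then $\beta_i=f_{i2}/p$ and $s_i=Pf_{i1}$, where

$$P=\frac{1+p}{p^2+(k+1)p+1}\in(0,1).$$

The channel multiplies such signals by $H=e^{-pT_0}(1+\epsilon-\epsilon e^{-pT})$. If $H>1$, the wave relation is $\varrho_i=\psi f_i$, with $\psi=(H+1)/(H-1)$. The remaining equations are

$$f_{i2}=(P-\psi)f_{i1},\qquad f_{i1}=(\psi-1-1/p)f_{i2}.$$

They have a solution with $f_{i1}\ne0$ if

$$(1+1/p-\psi)(\psi-P)=1.$$

For $p\le1/4$, the left side exceeds $3$ at $\psi=1/p$ and vanishes at $\psi=1+1/p$. A root lies between these values, and it corresponds to some $H\in(1,1+3p)$.

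As $T$ ranges over $(0,\infty)$, $H$ covers the interval $(e^{-pT_0},(1+\epsilon)e^{-pT_0})$. For small $p$, this interval contains $(1,1+3p)$, so a suitable $T$ exists. Finally, $x_i=Pf_{i1}/(1+p)\ne0$, and the solution can be rescaled. □

### B. Example 2: Linear Time-Invariant Protocols

Take $g_i(z)=\omega_iz^2/2-c_iz$ with $\omega_i>0$. Call a protocol *linear time-invariant* if, for these payoffs, agent $i$ together with its controller is a finite-dimensional linear time-invariant system. Its inputs are $c_i$ and a received signal $r_i\in\mathbb R^N$. Its outputs are $x_i$ and a message $m_i\in\mathbb R^N$. The dimension $N$ is fixed, and the matrices may depend arbitrarily on $i$ and $\omega_i$.

Call the protocol *exact* if, for all data, its interconnection over ideal links is well posed and, started from rest, gives $x_1\to(c_1+c_2)/(\omega_1+\omega_2)$.

*Proposition 2:* For every exact linear time-invariant protocol, there are $\omega_1,\omega_2>0$ and real $a_1,a_2$ with the following property. Let one link be ideal, and let the other have transfer function

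$$H(p)=1+(1-e^{-p})(a_1+a_2e^{-p}).$$

Then the closed loop with $c_1=c_2=0$ has a solution whose messages grow exponentially.

*Proof:* Let $P_i$, $U_1$, and $Q_2$ be the transfer matrices from $r_i$ to $m_i$, from $r_1$ to $x_1$, and from $c_2$ to $m_2$, respectively. For ideal links, $c_1=0$, and $c_2=1$, exactness and the final value theorem give

$$\lim_{p\downarrow0}U_1(I_N-P_2P_1)^{-1}Q_2=\frac1{\omega_1+\omega_2}.\tag{21}$$

Suppose that the rational matrix $P_2P_1$ is nilpotent for all $\omega_1,\omega_2$. The expression under the limit is then $\sum_{h=0}^{N-1}U_1(P_2P_1)^hQ_2$. Expand it in matrix entries. It becomes a sum of at most $R$ products of a function of $(p,\omega_1)$ and a function of $(p,\omega_2)$, where $R$ depends only on $N$.

Evaluate this sum at $R+1$ distinct values of each of $\omega_1$ and $\omega_2$. The resulting square matrix is singular for all small $p>0$. By (21), its limit is a Cauchy matrix, which is nonsingular. This is a contradiction.

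Hence, for some $\omega_1,\omega_2$, the characteristic polynomial of $P_2P_1$ has a nonleading coefficient that is a nonzero rational function of $p$. Choose $p_0$ with $\mathrm{Re}\,p_0>0$ and $0<\mathrm{Im}\,p_0<\pi$, avoiding the zeros of this coefficient and the eigenvalues of the two state matrices. Then $P_2(p_0)P_1(p_0)\xi=\mu\xi$ for some $\mu\ne0$ and $\xi\ne0$.

Since $e^{-p_0}$ is not real, we can choose real $a_1,a_2$ with $H(p_0)=1/\mu$. Place this channel on the link from agent 2 to agent 1. The signals

$$r_1=\xi e^{p_0t},\qquad m_1=r_2=P_1(p_0)\xi e^{p_0t},\qquad m_2=\mu\xi e^{p_0t},$$

with the corresponding states, solve the closed loop. Their real parts give the required solution. □

The channel in Proposition 2 has three paths, with delays $0,1,2$ and weights summing to one, so it has finite lag. Thus no choice of fixed gains in such a linear protocol can reproduce Theorem 2.

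## VII. CONCLUSION

We have shown that second-order agents on a connected undirected graph can solve a smooth convex problem with a coupled equality constraint over unknown finite-lag channels. The protocol filters the scattering waves and adapts the filter gains through the same channels. Convergence is exponential when the channel memory is exponential, the gradients are locally Lipschitz, and quadratic growth holds. No exact finite-dimensional linear time-invariant protocol is stable over the whole channel class. It remains open whether one can also admit unbounded delays or persistent noise, obtain a rate independent of the initial state, or treat digraphs without preassigned routes.
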